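# On Mirror Descent in General Norms: Quadratic Constraints Are Complete up to a Sharp Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent (MD) is designed for non-Euclidean norms, but its analysis by quadratic constraints (QCs) and semidefinite programming (SDP) has required an inner product. We remove this requirement. Our main result is an interpolation theorem for every finite-dimensional normed space: whenever the function class is nonempty, $N$ points, gradients and values that satisfy the pairwise QCs come from a smooth strongly convex function, with a loss of $1+8\ln N$ in each constant. This gives a dimension-free SDP for centralized and distributed MD. Its bounds hold in every norm, and each feasible point is a true run of the algorithm in some norm, up to the same loss. The logarithm is unavoidable for inequalities on boundedly many points and, under randomized Gap-ETH, for every polynomial-time test. As an application, the best worst-case rate of $K$ steepest descent steps of size at most $2/L$, in terms of the initial distance, is $K^{-1/3}$ up to logarithms. The Euclidean rate is $1/K$.

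## I. Introduction

Mirror descent minimizes a convex function $f$ with the help of a distance generating function $\phi$. In its classical form, $f$ is smooth and $\phi$ is strongly convex with respect to a norm chosen to fit the problem. A good choice of norm can change the complexity by a power of the dimension.

In Euclidean space, the convergence analysis of such algorithms can be automated [1]–[3]. Two facts make this possible. First, the norms and inner products of the iterates form a Gram matrix. Second, pairwise QCs characterize the finite samples of smooth strongly convex functions, so nothing is lost when a function is replaced by its constraints. Both facts fail in other norms.

Sun, Fazlyab and Shahrampour [4] developed the QC analysis of centralized and distributed MD under Euclidean assumptions. They left general primal-dual norms as an open problem. One can pass to a Euclidean norm on the span of the iterates by John's theorem, but this multiplies the condition number by the number of iterates.

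In this paper, we solve the problem up to a logarithmic factor and show that this factor is necessary. We first prove that pairwise QCs suffice for interpolation in every norm, with a loss of $O(\log N)$ (Theorem 4). We then eliminate the unknown norm and obtain an SDP that bounds the worst case over all norms, together with a converse (Theorem 6 and Corollary 7). We use the interpolation theorem to determine the rate of steepest descent (Theorem 8). Finally, we prove that the loss has the optimal order (Proposition 9 and Theorem 10).

### A. Related Literature

*1) SDP analysis of algorithms:* Performance estimation was introduced in [1] and integral QCs for optimization in [2]. The exact Euclidean interpolation theorem is due to Taylor, Hendrickx and Glineur [3]. Li et al. [5] sharpened the centralized rates of [4], again for the Euclidean norm. Dragomir et al. [6] gave an exact program for relative smoothness, an assumption that involves no norm. Recent work on distributed MD [7] also uses that assumption. The dependence of SDP-based design on inner products is noted in [8] as well. For nonexpansive maps, tight bounds over all norms were obtained through optimal transport [9]. We know of no counterpart for smooth strongly convex functions.

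*2) Extension of convex functions:* Azagra, Le Gruyer and Mudarra [10] construct smooth convex extensions as envelopes of one function per data point. Their constants depend on the smoothness of the norm. Lemma 2 uses the same envelope idea, and its unweighted form can also be derived, up to a constant, from [10] and the usual smoothing of a maximum. Our weighted form uses a shifted entropy familiar from online algorithms [11]. To obtain smoothness and strong convexity together, we use the proximal average [12]. The martingale constructions in Proposition 5 and Theorem 10 follow Pisier [13] and Srebro, Sridharan and Tewari [14].

## II. Preliminaries

### A. Notations

Throughout, $E$ is a finite-dimensional real space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Euclidean norms are written $|\cdot|$. Convex functions are closed and proper, and $f^\star$ denotes the conjugate of $f$.

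**Definition 1 (Strong convexity).** A function $f$ is $\mu$-strongly convex if, for all $x,y\in E$ and $t\in(0,1)$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-\tfrac{\mu}{2}t(1-t)\|x-y\|^2. \tag{1}$$

**Definition 2 (Smoothness).** A convex function $f$ is $L$-smooth if it is finite and every $x$ admits a $g$ such that $f(x+h)\le f(x)+\langle g,h\rangle+\frac L2\|h\|^2$ for all $h$. In that case $f$ is differentiable and $g=\nabla f(x)$.

We write $\mathcal F_{\mu,L}$ for the functions with both properties, allowing $\mu=0$ and $L=\infty$. A convex function is $L$-smooth if and only if its conjugate is $1/L$-strongly convex for $\|\cdot\|_*$ [15].

**Definition 3 (Sample).** A sample is a family of $N\ge2$ triples $(x_i,g_i,f_i)\in E\times E^*\times\mathbb R$. A function $f$ interpolates it if $f(x_i)=f_i$ and $g_i\in\partial f(x_i)$ for all $i$. We set
$$T_j(x)\triangleq f_j+\langle g_j,x-x_j\rangle,\qquad D_{ij}\triangleq f_i-T_j(x_i).$$

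Thus $f$ interpolates exactly when $f\ge T_i$ and $f(x_i)\le f_i$ for all $i$. Equivalently, $f^\star$ interpolates the *conjugate sample* $(g_i,x_i,\langle g_i,x_i\rangle-f_i)$, in which $D_{ij}$ and $D_{ji}$ are exchanged.

**Proposition 1.** *Every sample of a function in $\mathcal F_{\mu,L}$ satisfies the QCs*
$$2D_{ij}\ge\mu\|x_i-x_j\|^2,\qquad 2D_{ij}\ge\tfrac1L\|g_i-g_j\|_*^2\qquad(i\ne j). \tag{2}$$
*If $0<\mu\le L<\infty$, then $\mathcal F_{\mu,L}$ is nonempty if and only if some Euclidean norm satisfies*
$$\mu\|v\|^2\le|v|^2\le L\|v\|^2\qquad(v\in E). \tag{3}$$

*Proof.* The first QC follows from (1) by letting $t\to0$. The second is the first applied to $f^\star$. For (3), convolve a member of the class with a smooth, compactly supported probability density and take its Hessian at any point. Conversely, (3) gives $\frac12|\cdot|^2\in\mathcal F_{\mu,L}$. ∎

### B. Centralized and Distributed Mirror Descent

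For a strongly convex $\phi$, centralized MD is
$$x^{(k)}=\nabla\phi^\star(z^{(k)}),\qquad z^{(k+1)}=z^{(k)}-\eta\nabla f(x^{(k)}). \tag{4}$$
The distributed algorithm of [4] minimizes $\frac1n\sum_i f_i$ over $n$ agents. Given a symmetric mixing matrix $W$ with $W\mathbf 1=\mathbf 1$, it sets $x_i^{(k)}=\nabla\phi^\star(z_i^{(k)})$ and
$$
\begin{aligned}
z_i^{(k+1)}&=\textstyle\sum_jW_{ij}z_j^{(k)}-\eta\big(\nabla f_i(x_i^{(k)})+y_i^{(k)}\big),\\
y_i^{(k+1)}&=y_i^{(k)}+z_i^{(k)}-\textstyle\sum_jW_{ij}z_j^{(k)}.
\end{aligned} \tag{5}
$$
It starts with $\sum_iy_i^{(0)}=0$, and the updates preserve this identity.

## III. Interpolation in General Norms

### A. Sufficiency of the Quadratic Constraints

The proof has two steps. We construct a strongly convex interpolant and a smooth interpolant separately, and then merge them.

Call the numbers $w_{ij}$, $i\neq j$, *admissible weights* if
$$w_{ij}=4\ln(1+1/\pi_{ij}),\qquad \pi_{ij}=\pi_{ji}>0,\qquad \textstyle\sum_{i\ne j}\pi_{ij}\le1\ \text{ for each } j.$$
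The choice $\pi_{ij}=1/(N-1)$ gives $w_{ij}=4\ln N$.

**Lemma 2.** *Let $w_{ij}$ be admissible weights.*

1. *If $2D_{ij}\ge w_{ij}\mu\|x_i-x_j\|^2$ for all $i\ne j$, the sample has a $\mu$-strongly convex interpolant.*
2. *If $2D_{ij}\ge w_{ij}\|g_i-g_j\|_*^2/L$ for all $i\ne j$, it has an $L$-smooth convex interpolant.*

*Proof.* Let $d_{ij}=\|x_i-x_j\|$ and
$$h_{ij}(t)=(t+\pi_{ij})\ln(1+t/\pi_{ij})-t.$$
Then $h_{ij}(0)=h_{ij}'(0)=0$ and $h_{ij}''(t)=1/(t+\pi_{ij})$. In particular, $h_{ij}\ge0$ on $[0,1]$ and $h_{ij}(1)\le h'_{ij}(1)=w_{ij}/4$.

On the probability simplex $\Delta\subset\mathbb R^N$, define for each $j$
$$R_j(p)=\sum_ip_iT_j(x_i)+2\mu\sum_{i\ne j}d_{ij}^2h_{ij}(p_i).$$
Let $p\in\Delta$ and $\sum_iu_i=0$. Since $\sum_{i\ne j}(p_i+\pi_{ij})\le2$, the Cauchy–Schwarz inequality gives
$$\mu\Big\|\sum_iu_ix_i\Big\|^2\le\mu\Big(\sum_{i\ne j}d_{ij}|u_i|\Big)^2\le2\mu\sum_{i\ne j}\frac{d_{ij}^2u_i^2}{p_i+\pi_{ij}}=u^\top\nabla^2R_j(p)u.$$
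Hence each $R_j$, and therefore $\max_jR_j$, satisfies (1) on $\Delta$ for the seminorm $\|\sum_iu_ix_i\|$. It follows that
$$P(x)=\min\Big\{\max_jR_j(p):\ p\in\Delta,\ \sum_ip_ix_i=x\Big\},$$
with $\min\emptyset=+\infty$, is $\mu$-strongly convex. It is closed because $\Delta$ is compact.

We have $P\ge T_j$ because $h_{ij}\ge0$. At the vertex $e_i$ we have $R_i(e_i)=f_i$, and for $j\ne i$,
$$R_j(e_i)\le T_j(x_i)+\tfrac12w_{ij}\mu d_{ij}^2\le f_i.$$
So $P(x_i)\le f_i$, which proves the first claim. For the second, apply the first to the conjugate sample and take the conjugate of the interpolant. ∎

**Lemma 3.** *Suppose that (3) holds with $0<\mu\le L<\infty$. Let a sample have a $\mu_1$-strongly convex interpolant $P$, with $\mu_1>0$, and an $L_1$-smooth convex interpolant $S$. Then*
$$f(x)=\min_{v}\Big\{\tfrac12P(x+v)+\tfrac12S(x-v)+\tfrac12|v|^2\Big\} \tag{6}$$
*interpolates it, is $(2/\mu_1+1/\mu)^{-1}$-strongly convex, and is $(2L_1+L)$-smooth.*

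*Proof.* The expression in braces is proper, closed and coercive in $v$, so the minimum is finite and attained. From $P,S\ge T_i$ we get $f\ge T_i$. Taking $v=0$ gives $f(x_i)\le f_i$. Thus $f$ interpolates.

Consider two pairs $(x,v)$ with difference $(h,k)$. Between them, the expression in braces satisfies (1) with $\mu\|x-y\|^2$ replaced by
$$\tfrac{\mu_1}{2}\|h+k\|^2+\mu\|k\|^2\ \ge\ \frac{(\|h+k\|+\|k\|)^2}{2/\mu_1+1/\mu}\ \ge\ \frac{\|h\|^2}{2/\mu_1+1/\mu}.$$
Choosing the optimal $v$ in both pairs proves strong convexity.

Finally, let $v$ be optimal at $x$, and use $v-h$ at $x+h$. This leaves the argument of $P$ unchanged, so
$$f(x+h)\le\tfrac12P(x+v)+\tfrac12S(x-v+2h)+\tfrac12|v-h|^2.$$
The right side is at most $f(x)$, plus a linear function of $h$, plus $L_1\|h\|^2+\frac L2\|h\|^2$. This proves smoothness. ∎

We can now state the main result. Write
$$\gamma_N\triangleq1+8\ln N.$$

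**Theorem 4.** *Let $E$ be any finite-dimensional normed space on which $\mathcal F_{\mu,L}$ is nonempty.*

1. *Every $N$-point sample satisfying (2) has an interpolant in $\mathcal F_{\mu/\gamma_N,\,\gamma_NL}$.*
2. *If (2) holds with its right sides multiplied by admissible weights, the sample has an interpolant in $\mathcal F_{\mu/3,\,3L}$.*

*Proof.* If $\mu=0$ or $L=\infty$, Lemma 2 suffices. Otherwise (3) holds by Proposition 1. In the first case, Lemma 2 with uniform weights provides interpolants with $\mu_1=\mu/(4\ln N)$ and $L_1=4L\ln N$. In the second case, it provides $\mu_1=\mu$ and $L_1=L$. Lemma 3 completes the proof. ∎

**Remark 1 (Adaptive algorithms).** Fix a norm as in Theorem 4. Let any deterministic first-order algorithm receive answers that satisfy (2) together with a proposed minimizer $(x^\star,0,f_\star)$. Theorem 4 turns this transcript into a true run on a function in $\mathcal F_{\mu/\gamma_N,\gamma_NL}$. Every guarantee about the transcript that holds on that class is therefore a consequence of (2) and the update rule.

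### B. An Exact Condition

The logarithm disappears if one allows inequalities that involve all points at once. A *splitting tree* is a finite full binary tree whose leaves $\lambda$ carry sample indices $i(\lambda)$ and positive weights $\omega_\lambda$ of total one. For a node $B$, let $\omega_B$ be the total weight of the leaves below it and $c_B$ the barycenter of their points. Summing over internal nodes $B$ with children $B',B''$, define
$$V=\sum_B\frac{\omega_{B'}\omega_{B''}}{\omega_B}\|c_{B'}-c_{B''}\|^2.$$

**Proposition 5.** *A sample has a $\mu$-strongly convex interpolant if and only if, for every splitting tree and every $j$,*
$$2\sum_\lambda\omega_\lambda D_{i(\lambda)j}\ge\mu V. \tag{7}$$

The proof is in Appendix A. Conjugation gives the exact condition for smooth convex functions. By Lemma 3, these two conditions and (3) characterize $\mathcal F_{\mu,L}$ up to a factor of $3$, for every $N$.

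## IV. Convergence Analysis in General Norms

### A. An SDP for the Worst Case over All Norms

We describe an algorithm and its performance criterion by a *scheme*, which has four parts.

1. There are primal symbols $\xi_1,\dots,\xi_p$ and dual symbols $\zeta_1,\dots,\zeta_q$. We write $\xi(a)=\sum_ka_k\xi_k$ and $\zeta(b)=\sum_lb_l\zeta_l$.
2. There are finitely many functions $\psi$, with constants $\mu_\psi\le L_\psi$. Each has a sample $(\xi(a^i),\zeta(b^i),F_i)$ of at most $N$ points, with prescribed coefficients $a^i,b^i$ and unknown values $F_i$.
3. Finite sets $\mathcal A\subset\mathbb R^p$ and $\mathcal B\subset\mathbb R^q$ list the vectors whose norms are recorded. They contain the unit vectors and the differences $a^i-a^j$ and $b^i-b^j$, $i\ne j$, within each sample.
4. There are an objective $J$ and finitely many side conditions $c\ge0$. These are affine in the values $F$ and in
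$$G_{kl}=\langle\zeta_l,\xi_k\rangle,\qquad r_a=\|\xi(a)\|^2,\qquad s_b=\|\zeta(b)\|_*^2,$$
and they are nonincreasing in each $r_a$ and $s_b$.

Let $\mathrm{WC}(\gamma)$ be the supremum of $J$ over all finite-dimensional normed spaces and all vectors and values such that the side conditions hold and each sample has an interpolant in $\mathcal F_{\mu_\psi/\gamma,\gamma L_\psi}$. The true worst case is $\mathrm{WC}(1)$.

For example, take $K$ steps of (4). The primal symbols are $x^{(0)},\dots,x^{(K)}$ and a minimizer $x^\star$. The dual symbols are $z^{(0)}$, a subgradient $z^\star\in\partial\phi(x^\star)$, and the gradients $u^{(k)}$ of $f$. The function $f$ is sampled at $(x^{(k)},u^{(k)})$ and $(x^\star,0)$. The function $\phi$ is sampled at $(x^{(k)},z^{(0)}-\eta\sum_{j<k}u^{(j)})$ and $(x^\star,z^\star)$.

Function gaps and Bregman divergences are affine in $(G,F)$. A squared norm can be maximized by adding a free symbol $v$, since
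$$\|g\|_*^2=\max_v\{2\langle g,v\rangle-\|v\|^2\}. \tag{8}$$
Momentum, averaging and Bregman proximal steps with fixed coefficients are encoded in the same way as (4).

Let $\kappa=\min_\psi L_\psi/\mu_\psi\in[1,\infty]$, and within each sample write $D_{ij}=F_i-F_j-(a^i-a^j)^\top Gb^j$. Let $\mathrm{SDP}$ be the supremum of $J$ over the variables $G,F,r,s,X,Y$, subject to the side conditions and
$$2D_{ij}\ge\mu_\psi\, r_{a^i-a^j},\qquad 2D_{ij}\ge s_{b^i-b^j}/L_\psi, \tag{9a}$$
$$\begin{bmatrix}r_a&a^\top Gb\\ a^\top Gb&s_b\end{bmatrix}\succeq0, \tag{9b}$$
$$\begin{bmatrix}X&G\\G^\top&Y\end{bmatrix}\succeq0,\qquad a^\top Xa\le\kappa r_a,\qquad b^\top Yb\le s_b. \tag{9c}$$
These are imposed for every sample, all $i\neq j$, and all $a\in\mathcal A$, $b\in\mathcal B$. We omit (9c) when $\kappa=\infty$. The program has size polynomial in that of the scheme, and the ambient dimension does not appear.

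**Theorem 6.** *For every scheme,*
$$\mathrm{WC}(1)\ \le\ \mathrm{SDP}\ \le\ \mathrm{WC}(\gamma_N).$$
*If the right sides of (9a) are multiplied by admissible weights, the resulting value is at most $\mathrm{WC}(3)$. Spaces of dimension $p+q$ suffice for both converse bounds.*

*Proof.* Take an instance counted in $\mathrm{WC}(1)$. Proposition 1 gives (9a), and the definition of the dual norm gives (9b). If $\kappa<\infty$, rescaling (3) gives a Euclidean norm with $\|v\|^2\le|v|^2\le\kappa\|v\|^2$. Its dual norm is at most $\|\cdot\|_*$. After identifying $E^*$ with $E$ through this inner product, the Gram matrix of all symbols satisfies (9c). This proves the first inequality.

Conversely, take a feasible point, and suppose first that $\kappa<\infty$. Factor the block matrix in (9c) as the Gram matrix of vectors $\xi_k,\zeta_l\in\mathbb R^{p+q}$, and define
$$\|v\|\triangleq\max\Big\{\frac{|v|}{\sqrt\kappa},\ \max_{b\in\mathcal B:\,s_b>0}\frac{|\langle\zeta(b),v\rangle|}{\sqrt{s_b}}\Big\}.$$
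This norm has three properties.

- Since $|\zeta(b)|^2\le s_b$, we have $\|v\|^2\le|v|^2\le\kappa\|v\|^2$. Hence every class $\mathcal F_{\mu_\psi,L_\psi}$ contains $\frac{\mu_\psi}{2}|\cdot|^2$ and is nonempty.
- We have $\|\zeta(b)\|_*^2\le s_b$. This holds by construction if $s_b>0$, and $\zeta(b)=0$ otherwise.
- We have $\|\xi(a)\|^2\le r_a$, by (9b) and (9c).

Consequently, (9a) implies (2) for every sample, and Theorem 4 supplies the interpolants. Replacing $r,s$ by the true squared norms preserves the side conditions and does not decrease $J$. The weighted claim follows from the second part of Theorem 4.

Now let $\kappa=\infty$. Since $\mathcal A$ and $\mathcal B$ contain the unit vectors, (9b) shows that $r_a=0$ implies $a^\top G=0$, and that $s_b=0$ implies $Gb=0$. From a reduced singular value decomposition $G=U\Sigma Z^\top$, set $X=tU\Sigma U^\top$ and $Y=t^{-1}Z\Sigma Z^\top$. For large $t$, these satisfy (9c) with some finite constant in place of $\kappa$. The same construction then applies, because each function has $\mu_\psi=0$ or $L_\psi=\infty$. ∎

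**Remark 2 (Long horizons).** Order each sample in time and put $\pi_{ij}=1/(2\tau(\tau+1))$, where $\tau=|i-j|$. The weights are admissible and have order $\log(1+\tau)$. The loss in each constraint then depends only on its time lag, whatever the horizon.

### B. Exponential Convergence of Distributed Mirror Descent

Let $f_i\in\mathcal F_{\mu_f,L_f}$ and $\phi\in\mathcal F_{\mu_\phi,L_\phi}$, with all four constants positive and finite. These are the assumptions of [4], now in an arbitrary norm. Let $x^\star$ minimize $\sum_i f_i$, and measure the state of (5) by
$$\mathcal E^{(k)}=\sum_{i=1}^n\Big(\|z_i^{(k)}-\nabla\phi(x^\star)\|_*^2+\|y_i^{(k)}+\nabla f_i(x^\star)\|_*^2\Big).$$
Then $K$ steps of (5) form a scheme with $N=nK+1$. Each of the identities $\sum_iy_i^{(0)}=0$ and $\sum_i\nabla f_i(x^\star)=0$ eliminates one dual symbol. We impose $\mathcal E^{(0)}\le1$ and maximize $\mathcal E^{(K)}$ using (8). Let $\theta_K$ be the value of the SDP.

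**Corollary 7.** *In every norm and dimension, (5) satisfies $\mathcal E^{(jK)}\le\theta_K^j\mathcal E^{(0)}$ for all $j\ge1$. Conversely, for each $0\le\theta<\theta_K$, there are a normed space and an instance with $\mathcal E^{(K)}>\theta\mathcal E^{(0)}$, whose constants are relaxed by the factor $\gamma_{nK+1}$.*

*Proof.* The rescaling $\psi\mapsto t^2\psi(\cdot/t)$ preserves all classes and, applied together with the scaling of the state by $t$, multiplies $\mathcal E$ by $t^2$. So Theorem 6 gives $\mathcal E^{(K)}\le\theta_K\mathcal E^{(0)}$ from every initial state with $\sum_iy_i=0$. We apply this on consecutive blocks of $K$ steps. The converse is the second inequality of Theorem 6. ∎

Thus, if the algorithm halves its error in $K$ steps in all norms on the relaxed classes, the SDP certifies this on the original classes.

### C. The Rate of Steepest Descent

Steepest descent replaces the Bregman divergence of MD by the squared norm:
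$$x^{(k+1)}\in\operatorname*{argmin}_x\Big\{\langle\nabla f(x^{(k)}),x\rangle+\frac1{2\eta_k}\|x-x^{(k)}\|^2\Big\}. \tag{10}$$
This is also a scheme. With $g=\nabla f(x^{(k)})$ and $v=(x^{(k)}-x^{(k+1)})/\eta_k$, the update is the side condition $2\langle g,v\rangle\ge\|g\|_*^2+\|v\|^2$. In $\ell_1$ it is greedy coordinate descent.

The familiar $O(1/K)$ bound for (10) involves the radius of the initial level set. In Euclidean space, this radius can be replaced by the initial distance $R=\|x^{(0)}-x^\star\|$. In general norms, that replacement changes the exponent.

**Theorem 8.** *Let $K\ge3$.*

1. *In every norm, for every $L$-smooth convex $f$ with a minimizer $x^\star$, the steps $\eta_k=1/(L\ln K)$ give*
$$f(x^{(K)})-f(x^\star)\le2LR^2\Big(\frac{\ln K}{K}\Big)^{1/3}.$$
2. *For any prescribed steps $\eta_k\in(0,2/L]$ and any $R>0$, there are an $L$-smooth convex $f$ on $\ell_1^{K+1}$ and a starting point at distance $R$ from $x^\star$ such that the first $K$ steps of (10) are unique and*
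$$\min_{k\le K}f(x^{(k)})-f(x^\star)\ge\frac{c\,LR^2}{K^{1/3}\ln^3K},$$
*where $c>0$ is universal. The function can be taken strongly convex, with condition number $O(K\ln^5K)$.*

The upper bound is essentially due to Temlyakov [16]. To our knowledge, the lower bound, and hence the optimality of the exponent $1/3$, is new. For quadratic objectives with exact line search, the sharp exponent is different [17]. The proof in Appendix B only writes down a trajectory and checks (2). Theorem 4 then provides the function.

## V. Tightness of the Results

### A. Limits of Pairwise and Euclidean Constraints

**Proposition 9.** *Let $N=2^m+1$ with $m\ge1$.*

1. *Some $N$-point sample in $\ell_1^{N-1}$ satisfies (2) with $(\mu,L)=(1,\infty)$, but has no $\mu$-strongly convex interpolant for $\mu>1/m$.*
2. *For $\phi\in\mathcal F_{1,\infty}$ and $f\in\mathcal F_{0,1}$, with $N$ points each, some feasible point of (9) has the following property. In any norm, a $\mu$-strongly convex $\phi$ and an $L$-smooth convex $f$ can realize its pairings and values only if $L/\mu\ge m^2/4$.*
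3. *Another such feasible point is realized in some norm with $L/\mu\le\gamma_N^2$, but requires $L/\mu\ge N-1$ in Euclidean space.*

The proof is in Appendix C. In the first example, every subsample of $k\ge2$ points has a $1/(4\ln k)$-strongly convex interpolant, by Lemma 2. So any family of valid $k$-point inequalities loses a factor of order $\log N/\log k$. In particular, the theorem of [3] has no exact dimension-free analogue on boundedly many points.

The second part shows that the two logarithmic losses multiply, even when the norm may be chosen freely. The third shows that Euclidean constraints must inflate $L/\mu$ almost linearly in $N$ to cover the samples of all norms.

### B. Limits of Polynomial-Time Tests

One might hope that a different SDP, with auxiliary variables coupling all points, would lose less. The next theorem rules this out for any test that runs in polynomial time.

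**Theorem 10.** *Assume the randomized Gap Exponential Time Hypothesis (Gap-ETH). Given a rational $N$-point sample in $\ell_\infty^d$, no polynomial-time algorithm approximates the best strong convexity constant of its interpolants within a factor $o(\log N)$. The same holds for the best smoothness constant of convex interpolants in $\ell_1^d$.*

By Lemma 2, checking (2) achieves the factor $4\ln N$ for both problems. The proof in Appendix D constructs samples whose best strong convexity constant is, up to universal factors, the reciprocal of a Littlestone dimension.

## VI. Conclusion

We proved that pairwise QCs describe smooth strongly convex functions in every norm up to a logarithmic factor, and that this order is optimal. The resulting SDP extends the analysis of centralized and distributed MD to general primal-dual norms and comes with a converse. Because the converse changes the constants of the class, it is suited to finding exponents and complexities up to logarithms. It does not identify exact step-size thresholds. The lower bounds of Section V concern general samples, so the SDP may still be exact for particular algorithms. It also remains open whether the distributed program can be made independent of $n$ while keeping a converse.

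## Appendix

### A. Proof of Proposition 5

Let $f$ be a $\mu$-strongly convex interpolant. Apply (1) at each internal node $B$, multiply by $\omega_B$, and sum. If $c$ is the barycenter of the root, this gives
$$\sum_\lambda\omega_\lambda f_{i(\lambda)}-\tfrac\mu2V\ \ge\ f(c)\ \ge\ T_j(c)=\sum_\lambda\omega_\lambda T_j(x_{i(\lambda)}),$$
which is (7).

Conversely, let $P(x)$ be the infimum of $\sum_\lambda\omega_\lambda f_{i(\lambda)}-\frac\mu2V$ over splitting trees with root barycenter $x$. Joining two trees with weights $t$ and $1-t$ proves (1) for $P$. One-leaf trees give $P(x_i)\le f_i$, and (7) gives $P\ge T_j$. The lower semicontinuous hull of $P$ keeps all three properties. ∎

### B. Proof of Theorem 8

By scaling, assume $L=R=1$.

*Upper bound.* Put $\eta=1/\ln K$ and $\sigma=1-\eta/2$. Let
$$\delta_k=f(x^{(k)})-f(x^\star),\qquad b_k=\|\nabla f(x^{(k)})\|_*,\qquad S_k=1+\eta\sum_{j<k}b_j.$$
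We may assume that all $\delta_k$ are positive. Smoothness and convexity give
$$\delta_{k+1}\le\delta_k-\sigma\eta b_k^2,\qquad\delta_k\le b_kS_k.$$
With $t=\eta b_k/S_k$, we obtain $\delta_{k+1}\le(1-\sigma t)\delta_k$ and $S_{k+1}=(1+t)S_k$. Hence $\delta_kS_k^\sigma$ is nonincreasing and at most $\delta_0\le1$. Therefore $b_k\ge\delta_k^{1+1/\sigma}$.

Set $\alpha=1+2/\sigma$. Then $\delta_{k+1}\le\delta_k(1-\sigma\eta\delta_k^\alpha)$, so $\delta_{k+1}^{-\alpha}\ge\delta_k^{-\alpha}+\eta$. Thus $\delta_K\le(\eta K)^{-1/\alpha}$. The claim follows from
$$\frac1\alpha=\frac{2-\eta}{6-\eta}\ge\frac13-\frac\eta6,\qquad 1\le(\eta K)^{\eta/6}\le e^{1/6}.$$

*Lower bound: the trajectory.* Put $\gamma=\gamma_{K+2}$ and
$$m=2+\ln(8K),\qquad \beta=\frac3{m-2}\le1,\qquad a=\frac1{2\gamma(2m+3)^2},\qquad b(s)=as^{-2-\beta}.$$
Let $s_0=1$ and $s_{k+1}=s_k+\eta_kb(s_k)$. Then $s_{k+1}\le s_k+s_k^{-2}$, so $s_{k+1}^3\le s_k^3+7$. It follows that
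$$s_K^3\le8K,\qquad s_K^\beta\le e. \tag{11}$$

Identify $\ell_1^{K+1}$ with the step functions on $[0,s_K]$ that have breakpoints $s_0,\dots,s_{K-1}$, under the $L_1$ norm. A bounded function acts on this space by integration, and its dual coordinates are its averages over the cells. Our sample consists of the minimizer $(0,0,0)$ and, for $s\in\{s_0,\dots,s_K\}$, the triple
$$x_s=\mathbf 1_{[0,s]},\qquad g_s(u)=b(s)\big(1-2\min\{1,u/s\}^m\big),\qquad f_s=\int_s^\infty b(u)\,du=\frac{m-2}{m+1}\,s\,b(s).$$

*Lower bound: the constraints.* For the pair formed by $x_s$ and the minimizer, the two values of $D$ are $f_s$ and
$$\langle g_s,x_s\rangle-f_s=\frac{s\,b(s)}{m+1}\le f_s.$$
For this pair we also have $\|g_s\|_*\le b(s)$ and $\|x_s\|=s$.

For $s<s'$, put $\theta=1-s/s'$. Then
$$D_{s's}=\int_s^{s'}(b(s)-b(u))\,du\ge b(s)\int_s^{s'}\Big(1-\frac{s^2}{u^2}\Big)du\ge s\,b(s)\theta^2.$$
Since $g_{s'}\ge-b(s')$, integration by parts and the substitution $t=1-s/u$ give
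$$D_{ss'}\ge\int_s^{s'}(b(u)-b(s'))\,du=(2+\beta)\,s\,b(s)\int_0^\theta t(1-t)^\beta dt\ge\tfrac13s\,b(s)\theta^2.$$
Moreover, $\|x_s-x_{s'}\|=s'\theta$ and
$$\|g_s-g_{s'}\|_*\le b(s)-b(s')+2b(s')\big(1-(1-\theta)^m\big)\le(2m+3)\,b(s)\theta.$$

Take $\theta=1$ for pairs containing the minimizer. We have $b(s)\le as$, and (11) gives $s\,b(s)\ge a s_K^2/(8eK)$. Hence every pair satisfies
$$\|g_i-g_j\|_*^2\le3(2m+3)^2aD_{ij}=\frac{3D_{ij}}{2\gamma},\qquad \|x_i-x_j\|^2\le\frac{8e(m+1)K}{a}D_{ij}.$$
Since all $D_{ij}$ are positive, (2) holds strictly with the constants
$$L_0=\frac1\gamma,\qquad\mu_0=\frac{a}{12(m+1)K}.$$

*Lower bound: the function.* For $k<K$, the coordinate of $g_{s_k}$ on the cell $[s_k,s_{k+1}]$ equals $-b(s_k)$ and has maximal modulus. Multiply its other coordinates by $1-\varepsilon$. For small $\varepsilon>0$, the strict inequalities persist. The step (10) from $x_{s_k}$ is now unique. It adds mass $\eta_kb(s_k)$ to that cell, so it leads to $x_{s_{k+1}}$.

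Since $L_0/\mu_0\ge K+1$, condition (3) holds in $\ell_1^{K+1}$ for these constants. Theorem 4 gives an interpolant in $\mathcal F_{\mu_0/\gamma,1}$, whose condition number is $O(K\ln^5K)$. Its minimum is $0$. By (11), its values along the trajectory are at least
$$f_{s_K}=\frac{a}{1+\beta}s_K^{-1-\beta}\ge\frac a{2e}(8K)^{-1/3}.$$
As $1/a=O(\ln^3K)$, the proof is complete. ∎

### C. Proof of Proposition 9

Let $n=2^m$. Throughout, we use the balanced splitting tree with equally weighted leaves $1,\dots,n$. With $u_B=\frac12(c_{B'}-c_{B''})$, it has $V=\sum_B\omega_B\|u_B\|^2$ and $\sum_B\omega_B=m$.

*Part 1.* In $\ell_1^n$, take the triples $(0,0,0)$ and $(e_j,2e_j,\frac12)$. Then $D_{j0}=\frac12$, $D_{0j}=\frac32$, and $D_{ij}=2$ for distinct $i,j\ge1$. So (2) holds with $\mu=1$. Every $u_B$ has norm one, and (7) with base index $0$ gives $\mu m\le1$.

*Parts 2 and 3.* Let $M$ be an $n\times n$ matrix with entries $\pm1$. Give $\phi$ the sample $(0,0,0)$, $(x_j,z_j,\frac12)$, and give $f$ the sample $(0,0,0)$, $(y_j,g_j,\frac32)$. Prescribe the pairings
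$$\langle z_j,x_i\rangle=\langle g_j,y_i\rangle=2\delta_{ij},\qquad\langle z_j,y_i\rangle=0,\qquad\langle g_j,x_i\rangle=M_{ij}.$$
The sample of $\phi$ and the conjugate sample of $f$ both have the values $D_{ij}$ of Part 1. Assign $r=1$ to $\pm x_j$ and $r=4$ to $x_i-x_j$, and assign $s$ to the $g$'s in the same way. Constraint (9a) places no upper bound on the remaining $r$ and $s$, so we take them large. This is a feasible point of (9).

For Part 2, let $M_{ij}=(-1)^k$, where $k$ is the height of the lowest common ancestor of $i$ and $j$. Define $u_B$ from the $x$'s and $v_B$ from the $g$'s. In any realization, applying (7) to $\phi$ and to $f^\star$ gives
$$\sum_B\omega_B\|u_B\|^2\le1/\mu,\qquad\sum_B\omega_B\|v_B\|_*^2\le L.$$
Write the average of $M$ over pairs of leaves below a node of height $k$ as $(-1)^k\alpha_k$. Then $\alpha_0=1$ and $\alpha_k=\frac12(1-\alpha_{k-1})$, so $\alpha_k\in[0,1]$. A node of height $k\ge1$ therefore has
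$$|\langle v_B,u_B\rangle|=\tfrac12(1+\alpha_{k-1})\ge\tfrac12.$$
The Cauchy–Schwarz inequality now gives $\sqrt{L/\mu}\ge m/2$.

For Part 3, let $M$ be a Hadamard matrix. The proof of Theorem 6 gives a realization with $L/\mu\le\gamma_N^2$. In a Euclidean realization, (2) forces $|x_i|^2\le1/\mu$ and $|g_j|^2\le L$. So the trace norm of $M$, which equals $n^{3/2}$, is at most $n\sqrt{L/\mu}$. ∎

### D. Proof of Theorem 10

Let $\mathcal H\subset\{\pm1\}^d$ have at least two elements. Consider complete binary trees with a coordinate at each internal node and opposite signs on its two outgoing edges. The *Littlestone dimension* $\Lambda\ge1$ is the largest depth of such a tree in which every root-to-leaf path agrees with some $h\in\mathcal H$. We use two published results.

- **Alon et al. [18].** There is a universal $C_0\ge1$ with the following property. If $\epsilon_t$ are independent uniform signs and each coordinate $j_t$ depends only on earlier signs, then
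$$\mathbb E\max_{h\in\mathcal H}\Big|\sum_{t=1}^T\epsilon_th(j_t)\Big|\le C_0\sqrt{\Lambda T}. \tag{12}$$
- **Manurangsi [19].** Under randomized Gap-ETH, no polynomial-time algorithm approximates $\Lambda$ within a factor $o(\log n)$, where $n$ is the size of the explicit table of $\mathcal H$.

In $\ell_\infty^d$, form the sample consisting of $(0,0,0)$ and $(h,2h,1)$ for $h\in\mathcal H$. It has $D_{h0}=1$ and $D_{ij}\ge1$ for all $i\ne j$. We show that its best strong convexity constant $\mu_{\mathcal H}$ satisfies
$$\frac1{128C_0^2\Lambda}\le\mu_{\mathcal H}\le\frac2\Lambda. \tag{13}$$
Together with [19], this proves the first claim of the theorem. The second follows by conjugation.

*Upper bound.* Take a tree of depth $\Lambda$ as above, label each leaf by a matching $h$, and use equal weights. At each node, the barycenters of the two children differ by $2$ in the coordinate of that node. So $V=\Lambda$, and (7) gives $\mu\Lambda\le2$.

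*A martingale estimate.* Let $\mathcal K=\operatorname{conv}(\mathcal H\cup-\mathcal H)$ and $Q=32C_0^2\Lambda$. Consider martingales $M_t=M_{t-1}+\sigma_tv_t$, $t\le k$, that stay in $\mathcal K$. Here the $\sigma_t$ are independent uniform signs and $v_t$ depends on earlier signs. Put $a_t=\|v_t\|_\infty\le1$. We claim that
$$\mathbb E\sum_ta_t^2\le2Q. \tag{14}$$

Suppose first that $\sum_ta_t^2\le Q$ on every path, and fix $\nu>0$. At stage $t$, choose a coordinate $j_t$ with $|v_t(j_t)|=a_t$. Draw $n_t$ fresh signs, where $n_t$ is the least positive odd integer with $n_t\ge\nu a_t^2$. Let $S_t$ be their sum, and generate
$$\sigma_t=\operatorname{sign}(S_t)\operatorname{sign}(v_t(j_t)),\qquad\text{with }\operatorname{sign}(0)=1.$$
Given the past, this sign is uniform, so the martingale has the correct law.

Let $Z=\sum_tS_te_{j_t}$. Orthogonality of martingale increments and Khintchine's inequality give
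$$\mathbb E\langle Z,M_k\rangle=\mathbb E\sum_ta_t|S_t|\ge\sqrt{\nu/2}\ \mathbb E\sum_ta_t^2.$$
At most $\nu Q+2k$ signs are drawn. By Jensen's inequality, padding them to a deterministic number can only increase $\mathbb E\max_h|\langle Z,h\rangle|$. Since $M_k\in\mathcal K$, (12) bounds the left side by $C_0\sqrt{\Lambda(\nu Q+2k)}$. Letting $\nu\to\infty$ yields
$$\mathbb E\sum_ta_t^2\le C_0\sqrt{2\Lambda Q}=Q/4.$$

For a general martingale, stop just before the sum would exceed $Q$. If stopping occurs, the accumulated sum exceeds $Q-1$. So stopping has probability at most $Q/(4(Q-1))\le\frac12$. Let $A_k\le k$ be the supremum of the left side of (14) over all starting points and all lengths at most $k$. Then $A_k\le Q+\frac12A_k$, which proves (14).

*Lower bound.* For $x\in\mathcal K$, let $U(x)$ be the supremum of $\frac12\mathbb E\sum_ta_t^2$ over such martingales starting at $x$. Then $U$ is even and $0\le U\le Q$. Prepending one step shows that, whenever $x\pm v\in\mathcal K$,
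$$U(x)\ge\tfrac12U(x+v)+\tfrac12U(x-v)+\tfrac12\|v\|_\infty^2.$$
Thus $\Psi=U(0)-U$ satisfies (1) on $\mathcal K$ with $\mu=1$ and $t=\frac12$. Also $\Psi(0)=0$ and $0\le\Psi\le Q$.

For $x,y\in\mathcal K$, the function $t\mapsto\Psi(x+t(y-x))-\frac12t^2\|y-x\|_\infty^2$ is bounded and midpoint convex on $[0,1]$, hence convex. So (1) holds for all $t$. Extend $\Psi$ by $+\infty$ outside $\mathcal K$ and replace it by its lower semicontinuous hull, which preserves these properties. Define
$$P(x)=\max_j\Big\{T_j(x)+\frac1Q\Psi\Big(\frac{x-x_j}2\Big)\Big\}.$$
This function is $1/(4Q)$-strongly convex and dominates every $T_j$. Since $(x_i-x_j)/2\in\mathcal K$ and $D_{ij}\ge1$ for $i\ne j$, it also satisfies $P(x_i)\le f_i$. So $P$ interpolates the sample, which proves (13). ∎
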